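\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\renewcommand{\thecondition}{A\arabic{condition}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\est}{\hat\tau_{\mathrm{IPTW}}}
\newcommand{\eps}{\varepsilon}

\title{Asymptotic normality of propensity score weighting with clustered
data: a correction and an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

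\begin{abstract}
Calibration weighting adjusts for unmeasured cluster-level confounders by
making the weights of each treatment group add up to the cluster size.
Theorem~1 of \citet{yang2017} states that the resulting estimator of the
average treatment effect is asymptotically normal under generalized linear
mixed effects models. That theorem is false as printed: we give a model
that meets its hypotheses and in which the standardized estimator tends to
$\N(0,1/2)$. The cause is a derivative with missing terms. We prove the
theorem with the derivative corrected, under the original hypotheses and
three further regularity requirements, none of which can be omitted. The
proof rests on an exact identity and Lyapunov's theorem. It needs no
linearization, no convergence rate for the Lagrange multipliers and no
limit theory for dependent sequences. It allows clusters of size $o(n)$
instead of $O(n^{1/2})$, and it yields a necessary and sufficient condition
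for the printed variance to be valid.
\end{abstract}

\section{Introduction}

Units in an observational study often come in clusters, and unrecorded
features of a cluster may affect both who is treated and how they respond.
Following the treatment of survey nonresponse by \citet{kim2016},
\citet{yang2017} proposed to tilt the inverse propensity score weights
until each treatment group reproduces the covariate totals of the sample
and the size of every cluster. Her main theorem gives a normal limit for
the weighting estimator. Its argument has three parts: a calculation of the
bias, a Taylor expansion in the Lagrange multipliers, and a central limit
theorem for dependent sequences. Later, \citet{gao2023} obtained a normal
limit, through an asymptotically linear expansion, for a related estimator
under a linear mixed outcome model or a correct propensity score model.

This article looks for a simpler proof of Yang's theorem. The printed
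statement has no proof, because its variance is wrong
(Section~\ref{sec:counter}). We therefore prove a repaired statement, with
the same estimator, models and centering, and with two changes. First, the
coefficients in the variance are computed from the correct derivative of
the weights. Second, we add Condition~\ref{c:new}: the limiting multiplier
is an interior point, the weighted variables have bounded third moments
near it, and the variance does not degenerate. The original argument uses a
form of each of these without assuming it. Appendix~C shows that the
repaired statement fails if any one of them is deleted.

The simplification is that nothing needs to be expanded. Yang's regularity
conditions force the outcome mean to be additive in the covariates and the
cluster effect, and calibration removes an additive mean exactly. What
remains is a weighted sum of conditionally independent errors whose weights
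do not involve the outcomes. All references to Yang's statements are to the
arXiv text of March 2017.

\section{Basic Setup}\label{sec:setup}

\subsection{Observed data structure}

There are $m$ independent clusters of nonrandom sizes $n_i$, and
$n=\sum_i n_i$. Unit $j$ of cluster $i$ has covariates
$X_{ij}\in\mathbb R^p$, treatment $A_{ij}\in\{0,1\}$, potential outcomes
$Y_{ij}(0),Y_{ij}(1)$, and observed outcome $Y_{ij}=Y_{ij}(A_{ij})$. Cluster
$i$ has a latent effect $U_i$. The law of
$\{X_{ij},U_i,Y_{ij}(0),Y_{ij}(1)\}$ does not depend on $i$, $j$ or $n$, and
the target is $\tau=E\{Y_{ij}(1)-Y_{ij}(0)\}$.

We call $I_{ia}=\{j:A_{ij}=a\}$ arm $a$ of cluster $i$. We write
$\sum_{(a)}$ for $\sum_i\sum_{j\in I_{ia}}$ and put $s_{ij}=2A_{ij}-1$. The
$\sigma$-field generated by all covariates, cluster effects and treatments
is $\D$. The letters $c$ and $C$ denote positive constants that do not
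depend on $i$, $j$ or $n$.

\subsection{Models and assumptions}

The generalized linear mixed effects models are
\begin{align}
\mu_{ij}(a)=E\{Y_{ij}(a)\mid X_{ij},U_i\}
 &=\phi(X_{ij}^\T\beta_a+U_i),\label{eq:out}\\
\pr(A_{ij}=1\mid X_{ij},U_i)&=h(X_{ij}^\T\gamma+U_i),\label{eq:ps}
\end{align}
where the inverse link $\phi=g^{-1}$ is strictly monotone on an interval.
We use latent ignorability in the form expressed by Yang's product
likelihood.

\begin{assumption}[Latent ignorability]\label{a:ign}
Given $\D$, the $Y_{ij}$ are independent, and for $j\in I_{ia}$ the law of
$Y_{ij}$ is that of $Y_{ij}(a)$ given $(X_{ij},U_i)$.
\end{assumption}

\begin{assumption}[Positivity]\label{a:pos}
The probabilities \eqref{eq:ps} lie in $[1-\rho,\rho]$ for some $\rho<1$.
\end{assumption}

Thus the errors $\eps_{ij}=Y_{ij}-\mu_{ij}(A_{ij})$ are independent and
centered given $\D$.

Yang also assumes the event $\Omega$ that no arm is empty, without which the
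estimator is undefined. This can be understood in two ways, and we cover
both. Given the covariates and cluster effects, either
\begin{description}
\item[(P)] the treatments are independent draws from \eqref{eq:ps}, and
$\pr(\Omega)\to1$; or
\item[(C)] they are such draws conditioned on $\Omega$.
\end{description}
Small clusters are allowed under (C). Under (P) we have
$\min_i n_i\to\infty$, because $\pr(\Omega^c)\ge(1-\rho)^{n_i}$ for every $i$.

\subsection{The calibrated weighting estimator}

The initial weight $d_{ij}>0$ is a function of the treatments and covariates
of cluster $i$. As in the original proof, this function is fixed;
Remark~\ref{r:fit} covers a fitted one. For $\lambda=(\lambda_0,\lambda_1)$
and $j\in I_{ia}$, let
\[
\alpha_{ij}(\lambda)=
\frac{n_id_{ij}\exp(\lambda_a^\T X_{ij})}
{\sum_{k\in I_{ia}}d_{ik}\exp(\lambda_a^\T X_{ik})}.
\]
The weights in a nonempty arm add up to $n_i$. Put
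\[
\hat\tau(\lambda)=\frac1n\sum_{i,j}s_{ij}\alpha_{ij}(\lambda)Y_{ij},\qquad
\hat Q_a(\lambda)=\frac1n\sum_{(a)}\alpha_{ij}(\lambda)X_{ij}
-\frac1n\sum_{i,j}X_{ij}.
\]
The estimator is $\est=\hat\tau(\hat\lambda)$, where $\hat\lambda$ is a
$\D$-measurable root of $\hat Q=(\hat Q_0,\hat Q_1)$. If there is no root,
set $\hat\lambda=0$.

Let $\lambda^*$ be the root of the limit of $\hat Q$
(Condition~\ref{c:old}), and let $\alpha^*_{ij}=\alpha_{ij}(\lambda^*)$. For
$b=(b_0,b_1)$ define
\[
L(\lambda,b)=\hat\tau(\lambda)-b_1^\T\hat Q_1(\lambda)
+b_0^\T\hat Q_0(\lambda),\qquad V(b)=\var\{L(\lambda^*,b)\}.
\]
Yang's average $n^{-1}\sum_{i,j}\tau_{ij}$ is $L(\lambda^*,B)$ and her $V_1$
is $V(B)$, where
\begin{equation}\label{eq:B}
B_a=\Big\{E\sum_{(a)}\alpha^*_{ij}\Big(1-\frac{\alpha^*_{ij}}{n_i}\Big)
X_{ij}X_{ij}^\T\Big\}^{-1}
E\sum_{(a)}\alpha^*_{ij}\Big(1-\frac{\alpha^*_{ij}}{n_i}\Big)X_{ij}Y_{ij};
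\end{equation}
she uses the index $2$ for the control arm. Her theorem asserts that
\begin{equation}\label{eq:claim}
V(B)^{-1/2}(\est-\tau)\to\N(0,1)
\end{equation}
in distribution, under the above assumptions, Condition~\ref{c:old},
$m\to\infty$ and $\max_in_i=O(n^{1/2})$.

\section{Proposed approach}\label{sec:approach}

\subsection{The corrected coefficients}

Direct differentiation gives, for $j\in I_{ia}$,
\begin{equation}\label{eq:der}
\frac{\partial\alpha_{ij}(\lambda)}{\partial\lambda_a}
=\alpha_{ij}(\lambda)\{X_{ij}-\bar X_{ia}(\lambda)\},\qquad
\bar X_{ia}(\lambda)=\frac1{n_i}\sum_{k\in I_{ia}}\alpha_{ik}(\lambda)X_{ik}.
\end{equation}
In the original proof, $B_a$ stands for the ratio of the expected
derivatives of $(2a-1)\hat\tau$ and $\hat Q_a$. Formula \eqref{eq:B} keeps
only the term $k=j$ of $\bar X_{ia}$. With all terms kept, the ratio is
\begin{equation}\label{eq:Bt}
\tilde B_a=\Big[E\sum_{(a)}\alpha^*_{ij}\{X_{ij}-\bar X_{ia}(\lambda^*)\}
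X_{ij}^\T\Big]^{-1}
E\sum_{(a)}\alpha^*_{ij}\{X_{ij}-\bar X_{ia}(\lambda^*)\}Y_{ij}.
\end{equation}
The inverse exists by Condition~\ref{c:old}(v).

\subsection{An exact identity}

Suppose that the outcome mean is additive:
\begin{equation}\label{eq:add}
\mu_{ij}(a)=X_{ij}^\T\beta_a+\phi(U_i)\qquad(a=0,1).
\end{equation}
In \eqref{eq:Bt} we may replace $Y_{ij}$ by $\mu_{ij}(a)$. The term
$\phi(U_i)$ then drops out, because the vectors
$\alpha^*_{ij}\{X_{ij}-\bar X_{ia}(\lambda^*)\}$ add up to zero in each arm.
Hence $\tilde B=\beta=(\beta_0,\beta_1)$. Now let
\[
S(\lambda)=\frac1n\sum_{i,j}
\{s_{ij}\alpha_{ij}(\lambda)\eps_{ij}+X_{ij}^\T(\beta_1-\beta_0)\}.
\]
Substituting $Y_{ij}=\mu_{ij}(A_{ij})+\eps_{ij}$ into $L$ gives
\begin{equation}\label{eq:id}
L(\lambda,\beta)=S(\lambda)
+\frac1n\sum_i\phi(U_i)\sum_js_{ij}\alpha_{ij}(\lambda).
\end{equation}
On $\Omega$, each inner sum is $n_i-n_i=0$. Therefore
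\begin{equation}\label{eq:exact}
\est=S(\hat\lambda)\qquad\text{on }\Omega\cap\{\hat Q(\hat\lambda)=0\}.
\end{equation}

\begin{remark}
That exact balance cancels a linear mean is a familiar property of
calibration \citep{deville1992} and of entropy balancing \citep{zhao2017}.
Versions with cluster effects appear in \citet[equation~8]{gao2023} and
\citet[Section~3]{benmichael2026}. The journal version of Yang's article
\citep{yang2018}, as we recall it, also bases its outcome robustness on a
linear mixed model. We claim no novelty for \eqref{eq:exact}. Our point is
that it settles the corrected theorem for every link, by
Lemma~\ref{l:rigid} below. That lemma uses the symmetrization behind
Chebyshev's association inequality. The convexity argument in Appendix~B is
that of \citet{andersen1982}, and working with independent cluster totals is
standard; see \citet{hansen2019}.
\end{remark}

\section{Main results}

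Additivity is immediate for the identity link. For other links it follows
from Condition~\ref{c:old}(i), which requires $\hat\tau(\lambda)\to\tau$ at
every $\lambda$ near $\lambda^*$. Indeed, tilting the weights along a nonzero
$\beta_a$ would shift the weighted outcome mean in the same direction in
every cluster.

\begin{lemma}\label{l:rigid}
In the setup of Section~\ref{sec:setup}, Conditions~\ref{c:old}(i),(ii) and
\ref{c:new}(a),(b) imply $\beta_0=\beta_1=0$. In particular,
\eqref{eq:add} holds.
\end{lemma}

\begin{proof}
Fix $a$. Let $\lambda(t)$ be $\lambda^*$ with $t\beta_a$ added to block $a$,
and take $\delta>0$ with $\lambda(\delta)$ in the ball $\B_0$ of
Condition~\ref{c:new}. For an array $F_{ijk}$ put
\[
\langle F\rangle_n=E\int_0^\delta\sum_i\sum_{j,k\in I_{ia}}
\frac{\alpha_{ij}\{\lambda(t)\}\,\alpha_{ik}\{\lambda(t)\}}{2nn_i}
\,F_{ijk}\,dt .
\]
Abbreviate $X=X_{ij}$ and $W=X_{ij}^\T\beta_a+U_i$, and use primes for unit
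$k$. The bracket integrates against a measure that is symmetric in $j,k$ and
has mass at most $\delta/2$. Under these measures $U_i$ is tight, because
cluster $i$ has weight at most $\delta n_i/(2n)$. Also
$\langle\|X\|^3\rangle_n\le C$ by Condition~\ref{c:new}(b). So $W$ and $W'$
are tight. Integrating \eqref{eq:der} along $\lambda(t)$ and symmetrizing in
$j,k$, we obtain
\begin{align}
(2a-1)E[\hat\tau\{\lambda(\delta)\}-\hat\tau(\lambda^*)]
&=\big\langle(W-W')\{\phi(W)-\phi(W')\}\big\rangle_n,\label{eq:r1}\\
E[\hat Q_a\{\lambda(\delta)\}-\hat Q_a(\lambda^*)]
&=\big\langle(W-W')(X-X')\big\rangle_n.\label{eq:r2}
\end{align}
By Condition~\ref{c:new}(b), $\hat\tau(\lambda)$ and $\hat Q(\lambda)$ are
bounded in $L^3$ on $\B_0$, so their expectations converge to their limits
in probability. Hence \eqref{eq:r1} tends to zero. Its integrand has constant
sign and, by strict monotonicity, is bounded away from zero on
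$\{|W|,|W'|\le M,\ |W-W'|\ge1/M\}$ for each $M$. By tightness, $W-W'\to0$ in
measure.

The integrand of \eqref{eq:r2} therefore tends to zero in measure. It is
bounded in $L^{3/2}$, since $W-W'=(X-X')^\T\beta_a$, so \eqref{eq:r2} tends
to zero. The other block of $\hat Q$ does not depend on $\lambda_a$. Thus
$Q\{\lambda(\delta)\}=Q(\lambda^*)=0$, and uniqueness of the root gives
$\beta_a=0$.
\end{proof}

The lemma also shows that Condition~\ref{c:old}(i) is very restrictive: it
leaves no covariate effect on the outcome mean. Part (ii) of the theorem
does without it.

\begin{theorem}\label{t:main}
Consider the setup of Section~\ref{sec:setup}. Suppose that
$\max_in_i=o(n)$, that Condition~\ref{c:new} holds, and that either
\begin{enumerate}
\item[(i)] Condition~\ref{c:old} holds, with any link; or
\item[(ii)] Condition~\ref{c:old}(ii),(iv),(v) holds, the outcome link is
the identity, and the $X_{ij}$ are independent within each cluster.
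\end{enumerate}
Then $\tilde B=\beta$ and
\[
V(\tilde B)^{-1/2}(\est-\tau)\to\N(0,1)
\]
in distribution as $n\to\infty$.
\end{theorem}

The same argument determines when the printed variance may be used.

\begin{corollary}\label{c:iff}
In case (i) of Theorem~\ref{t:main}, let
$R=\var[E\{L(\lambda^*,B)\mid\D\}]$. Then
$V(B)=\{1+o(1)\}V(\tilde B)+R$. Consequently, \eqref{eq:claim} holds if and
only if $R=o\{V(\tilde B)\}$.
\end{corollary}

Both proofs are in Appendix~B.

\section{Extension to arm-specific cluster effects}

Uniqueness of $\lambda^*$ excludes an intercept, and any other coordinate of
$X_{ij}$ that is constant within clusters. Such coordinates are balanced
automatically and can be moved into $U_i$. We therefore let $U_i$ be a vector
and replace $U_i$ in \eqref{eq:out} by a real function $u_a(U_i)$, and
similarly in \eqref{eq:ps}. This also lets the treatment effect vary between
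clusters. Put $\Delta_i=\phi\{u_1(U_i)\}-\phi\{u_0(U_i)\}$.

\begin{theorem}\label{t:ext}
Theorem~\ref{t:main} holds in this model if $\Delta_i$ is a constant. It also
holds if $\max_in_i^2=o(\sum_in_i^2)$ and, in case (ii), the covariates of
each cluster are jointly independent of $U_i$.
\end{theorem}

Since $\sum_in_i^2\ge n\min_in_i$, the size condition follows from
$\max_in_i=o(n^{1/2})$, and under (P) from $\max_in_i=O(n^{1/2})$.

\section{A counterexample to the printed theorem}\label{sec:counter}

Take $m$ clusters of size $m$, so that $n_i=n^{1/2}$. Let
$U_i\sim\text{Uniform}(0,2)$, $X_{ij}\sim\text{Bernoulli}(1/2)$ and
$\eps_{ij}\sim\N(0,1/4)$ be independent, and let
\[
Y_{ij}(0)=Y_{ij}(1)=U_i+\eps_{ij},\qquad
\pr(A_{ij}=1\mid X_{ij},U_i)=\frac{e^{U_i}}{1+e^{U_i}}.
\]
The working propensity score is constant, so $d_{ij}$ cancels. Each of the
four $(A,X)$ cells of a cluster has at least $cm$ units, except with
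probability exponentially small in $m$, and all weights are at most $m$.
Hence empty cells, and the choice between (P) and (C), affect none of the
limits below.

We first check the hypotheses, with $\B=[-1,1]^2$. Let $p_{ia}$ and $p_i$ be
the unweighted means of $X_{ij}$ in $I_{ia}$ and in cluster $i$. Then
\[
\bar X_{ia}(\lambda)=\psi(\lambda_a,p_{ia}),\qquad
\psi(t,x)=\frac{xe^t}{xe^t+1-x}.
\]
So $\hat Q_a(\lambda)\to\psi(\lambda_a,1/2)-1/2$ uniformly, $\lambda^*=0$,
and the expected Jacobian tends to $1/4$ times the identity. (The exact root
of $E\hat Q$ is zero under (C) and exponentially small under (P).) On
$\Omega$ the $U_i$ cancel from $\hat\tau(\lambda)$. The weighted mean of the
errors in an arm is a convex combination of two cell means, so
$\sup_\lambda|\hat\tau(\lambda)|=O_p(m^{-1/2})$, while $\tau=0$. Smoothness
and the moment bounds are clear. Thus Condition~\ref{c:old} holds, and so
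does Condition~\ref{c:new}, by the sufficient conditions in Appendix~A.

Next, let $N_{ia}=|I_{ia}|$, so that $\alpha^*_{ij}=m/N_{ia}$. Formula
\eqref{eq:B} gives
\[
B_a=\frac{E\{U_1(1-1/N_{1a});\,N_{1a}>0\}}{E\{1-1/N_{1a};\,N_{1a}>0\}}
\to E(U_1)=1,
\]
whereas $\tilde B=0$. With $\bar\eps_{ia}$ the mean error in $I_{ia}$, we have
on $\Omega$
\[
L(0,b)=\frac1m\sum_i\{\bar\eps_{i1}-\bar\eps_{i0}
-b_1(p_{i1}-p_i)+b_0(p_{i0}-p_i)\}.
\]
Given the treatments, the errors and covariates are independent, each with
variance $1/4$. If $b_0$ and $b_1$ both tend to $t$, it follows that
$nV(b)\to\kappa(1+t^2)/4$, where
\[
\kappa=\lim E\Big(\frac m{N_{11}}+\frac m{N_{10}};\,\Omega\Big)
=E(2+e^{U_1}+e^{-U_1}).
\]
Hence $V(B)/V(\tilde B)\to2$, and Theorem~\ref{t:main} gives
\[
V(B)^{-1/2}(\est-\tau)\to\N(0,1/2),
\]
contrary to \eqref{eq:claim}. The example exploits a lack of invariance:
adding a constant to every outcome leaves $\est$ and $\tilde B$ unchanged,
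but changes $B$.

\section{Discussion}

A rigorous linearization would have to bound the bias and the Taylor
remainder on the scale of the standard error, which calls for a rate for
$\hat\lambda$ and control of the Jacobians. Identity \eqref{eq:exact} has
neither a bias term nor a remainder. Since $\hat\lambda$ does not involve the
outcomes, its consistency is enough.

Condition~\ref{c:old}(i) cannot be dropped for nonlinear links as it can for
the identity link. Appendix~C gives a log-linear outcome model with a
logistic propensity score in which $\est$ is inconsistent. The bias is the
within-cluster imbalance described by \citet{benmichael2026}. The general
unbiasedness argument in Section~4 of \citet{yang2017} does not exclude this,
because its function $\mu_1(U_i)$ is a ratio with denominator
$E\{A_{ij}\alpha_{ij}(\hat\lambda)-1\mid U_i\}$. For exchangeable units, the
within-cluster constraint makes that denominator zero. We have not examined
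Yang's variance estimators or her theorem for survey data.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\subsection*{Appendix A. Regularity conditions}

The first condition is Yang's.

\begin{condition}\label{c:old}
For a compact set $\B$:
(i) $\sup_{\B}|\hat\tau(\lambda)-\tau|\to0$ in probability;
(ii) $\sup_{\B}\|\hat Q(\lambda)-Q(\lambda)\|\to0$ in probability, where $Q$
is nonrandom and has exactly one root $\lambda^*$ in $\B$;
(iii) $\hat\tau$ and $\hat Q$ are continuously differentiable on $\B$;
(iv) $\|X_{ij}\|$, $|Y_{ij}(0)|$ and $|Y_{ij}(1)|$ have finite third moments;
(v) $E\{\partial\hat Q(\lambda^*)/\partial\lambda^\T\}$ is invertible.
\end{condition}

Yang writes $Q=E\hat Q$. As this expectation may vary with $n$, we require
only that $Q$ be the limit. The second condition is our addition.

\begin{condition}\label{c:new}
(a) $\B$ contains a closed ball $\B_0$ of positive radius centered at
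$\lambda^*$.
(b) With $\bar\alpha_{ij}=\sup_{\B_0}\alpha_{ij}(\lambda)$, we have
$E\{\bar\alpha_{ij}^3(1+\|X_{ij}\|+|Y_{ij}|)^3\}\le C$.
(c) $\liminf_n nV(\tilde B)>0$.
\end{condition}

The original proof expands around $\lambda^*$, and asserts that its weighted
summands have bounded third moments and that their sum has variance of order
$n$. Parts (a)--(c) play these three roles, with (b) imposed uniformly near
$\lambda^*$.

Given Condition~\ref{c:old}(iv), part (b) holds if the cluster sizes are
bounded, because $\bar\alpha_{ij}\le n_i$. It also holds, for any cluster
sizes, if $X_{ij}$ and $\log d_{ij}$ are bounded. In that case
$\bar\alpha_{ij}\le Cn_i/|I_{ia}|$ for $j\in I_{ia}$. Given the covariates and
cluster effects, Hoeffding's inequality bounds the probability that an arm
has fewer than $(1-\rho)n_i/2$ units by $2e^{-cn_i}$. Under (C) this bound is
multiplied by at most $(1-\rho)^{-2}$. So the conditional third moment of
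$\bar\alpha_{ij}$ is bounded, and (b) follows from Assumption~\ref{a:ign}.

Part (c) holds if $\var(Y_{ij}\mid\D)\ge c$. Indeed,
$\sum_j(\alpha^*_{ij})^2\ge n_i$ by the Cauchy--Schwarz inequality, so
$V(b)\ge E[\var\{L(\lambda^*,b)\mid\D\}]\ge c/n$ for every $b$.

\subsection*{Appendix B. Proof of Theorem~\ref{t:main} and its consequences}

We use two classical facts about independent centered variables
$Z_1,\dots,Z_k$; see \citet[Chapters~9 and~10]{chow1997}. Lyapunov's theorem
says that, along a triangular array, their standardized sum tends to
$\N(0,1)$ if $\sum_jE|Z_j|^3/\{\sum_j\var(Z_j)\}^{3/2}\to0$. The
Marcinkiewicz--Zygmund inequality, followed by H\"older's, gives
\begin{equation}\label{eq:mz}
E\Big|\sum_jZ_j\Big|^3\le CE\Big(\sum_jZ_j^2\Big)^{3/2}
\le Ck^{1/2}\sum_jE|Z_j|^3
\end{equation}
with an absolute constant $C$.

In both cases of the theorem \eqref{eq:add} holds, by Lemma~\ref{l:rigid} in
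case (i). So Section~\ref{sec:approach} applies, and $\tilde B=\beta$.
Condition~\ref{c:new}(b) and the conditional Jensen inequality give
$E|\bar\alpha_{ij}\eps_{ij}|^3\le C$.

\paragraph{Step 1: $\hat\lambda$ is consistent.}
On $\Omega$, $\hat Q$ is the gradient of the convex function
\[
H_n(\lambda)=\frac1n\sum_{a,i}\Big\{n_i\log\sum_{j\in I_{ia}}
d_{ij}\exp(\lambda_a^\T X_{ij})-\lambda_a^\T\sum_{j=1}^{n_i}X_{ij}\Big\}.
\]
By Condition~\ref{c:old}(ii), $H_n-H_n(\lambda^*)$ converges in probability,
uniformly on $\B_0$, to a convex function with gradient $Q$. As $\lambda^*$ is
the only root of $Q$, this limit is positive on every small sphere around
$\lambda^*$. With probability tending to one, $H_n$ therefore has a minimizer
inside the sphere and, by convexity, none outside. Thus a root of $\hat Q$
exists with probability tending to one, and $\hat\lambda\to\lambda^*$ in
probability.

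\paragraph{Step 2: $\hat\lambda$ may be replaced by $\lambda^*$.}
Let $K_{ij}=\|X_{ij}\|+n_i^{-1}\sum_k\bar\alpha_{ik}\|X_{ik}\|$, so that
$EK_{ij}\le C$. For small $\delta$ and $\|\lambda-\lambda^*\|\le\delta$,
\eqref{eq:der} gives
$|\alpha_{ij}(\lambda)-\alpha^*_{ij}|\le\bar\alpha_{ij}\min(1,\delta K_{ij})$.
Given $\D$, the multiplier $\hat\lambda$ is fixed and the errors are
orthogonal. Hence
\begin{align*}
nE\big[\{S(\hat\lambda)-S(\lambda^*)\}^2;\,
\|\hat\lambda-\lambda^*\|\le\delta\big]
&\le\frac1n\sum_{i,j}
E\{\bar\alpha_{ij}^2\eps_{ij}^2\min(1,\delta K_{ij})^2\}\\
&\le C\delta^{1/3},
\end{align*}
by H\"older's inequality and $\min(1,x)^6\le x$. Since $\delta$ is arbitrary,
Step~1 and \eqref{eq:exact} give
\begin{equation}\label{eq:lin}
\est=S(\lambda^*)+o_p(n^{-1/2}).
\end{equation}

\paragraph{Step 3: empty arms do not affect the variance.}
Under (C), $L(\lambda^*,\beta)=S(\lambda^*)$. Under (P), the last term of
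\eqref{eq:id} has variance at most
$2E\{\phi(U_1)^2\}n^{-2}\sum_in_i^2\rho^{n_i}$. This is $o(1/n)$, because
$\min_in_i\to\infty$ and $E\{\phi(U_1)^2\}<\infty$ by \eqref{eq:add} and
Condition~\ref{c:old}(iv). In either case Condition~\ref{c:new}(c) gives,
for large $n$,
\begin{equation}\label{eq:var}
\var\{S(\lambda^*)\}=\{1+o(1)\}V(\tilde B)\ge c/n.
\end{equation}

\paragraph{Step 4: the normal limit.}
We have $n\{S(\lambda^*)-\tau\}=\sum_iT_i$, where
\[
T_i=\sum_js_{ij}\alpha^*_{ij}\eps_{ij}
+\sum_j(X_{ij}-EX_{ij})^\T(\beta_1-\beta_0)
\]
are independent and centered. Apply \eqref{eq:mz} to the first sum given $\D$.
The second sum vanishes in case (i), and \eqref{eq:mz} applies to it directly
in case (ii). Thus $E|T_i|^3\le Cn_i^{3/2}$, and by \eqref{eq:var},
\[
\frac{\sum_iE|T_i|^3}{\{\sum_i\var(T_i)\}^{3/2}}
\le C\,\frac{\sum_in_i^{3/2}}{n^{3/2}}
\le C\Big(\frac{\max_in_i}{n}\Big)^{1/2}\to0 .
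\]
Lyapunov's theorem, \eqref{eq:lin} and \eqref{eq:var} complete the
proof.\qed

\begin{proof}[Proof of Corollary~\ref{c:iff}]
Since $\beta=0$, we have $E\{S(\lambda^*)\mid\D\}=0$, and
$L(\lambda^*,B)-S(\lambda^*)$ is $\D$-measurable. Hence
$V(B)=\var\{S(\lambda^*)\}+R$, and \eqref{eq:var} gives the first claim. By
Theorem~\ref{t:main}, \eqref{eq:claim} is equivalent to
$V(B)/V(\tilde B)\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:ext}]
Lemma~\ref{l:rigid}, Section~\ref{sec:approach} and Steps~1--3 hold with
$u_a(U_i)$ in place of $U_i$ in arm $a$, and with $\Delta_i$ added to each
summand of $S$. Then $T_i$ gains the term $n_i(\Delta_i-E\Delta_i)$, where
$E|\Delta_i|^3<\infty$. If $\Delta_i$ is constant, Step~4 is unchanged.
Otherwise the new term is uncorrelated with the rest of $T_i$, so
$\var(T_i)\ge cn_i^2$, while $E|T_i|^3\le Cn_i^3$. The Lyapunov ratio is then
at most $C\max_in_i/(\sum_in_i^2)^{1/2}\to0$.
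\end{proof}

\begin{remark}\label{r:fit}
Suppose that $d_{ij}=d(A_{ij},X_{ij};\hat\eta)$, where $\hat\eta$ is computed
from the treatments and covariates and tends in probability to some $\eta^*$.
Suppose also that $\|\partial\log d/\partial\eta\|\le C(1+\|X_{ij}\|)$, as for
a logistic working model. Evaluate $\tilde B$, $V$ and
Condition~\ref{c:old}(v) at $\eta^*$, and let the supremum defining
$\bar\alpha_{ij}$ range also over a ball around $\eta^*$. Then
Theorem~\ref{t:main} still holds. We may reset $\hat\eta$ to $\eta^*$ when it
leaves the ball, an event of vanishing probability. Lemma~\ref{l:rigid},
\eqref{eq:exact} and Step~1 apply to the fitted weights, which are
$\D$-measurable. Step~2 applies to the pair $(\hat\lambda,\hat\eta)$ with
$C(1+K_{ij})$ in place of $K_{ij}$. Steps~3 and~4 involve only $\eta^*$.
\end{remark}

\subsection*{Appendix C. No part of Condition~\ref{c:new} can be omitted}

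Unless stated otherwise, $X_{ij}$, $U_i$, $\eps_{ij}$, the models and the
notation are those of Section~\ref{sec:counter}.

\paragraph{Part (a), and inconsistency for a nonlinear link.}
Under (P), take $m=k^3$ clusters of size $k$, with
\[
Y_{ij}(a)=\exp(aX_{ij}+U_i)+\eps_{ij},\qquad
\pr(A_{ij}=1\mid X_{ij},U_i)=h(X_{ij}+U_i).
\]
Given $U_i=u$ and the treatments, the treated covariates are independent
Bernoulli variables with mean $x(u)=h(1+u)/\{h(1+u)+h(u)\}$. Thus
$Q_1(\lambda)=E\psi\{\lambda_1,x(U_1)\}-1/2$, and $Q_0$ is similar. Each is
strictly increasing in its own multiplier and has a root, so
$\hat\lambda\to\lambda^*$ by Step~1. Condition~\ref{c:old}(ii)--(v) and
Condition~\ref{c:new}(b),(c) hold with any ball around $\lambda^*$.

Put $r(u)=(e-1)e^u$, so that $\tau=E\{r(U_1)\}/2$. Conditioning on $\D$ for
the errors, and using $\hat Q_1(\hat\lambda)=0$, we find
\begin{align*}
\est&=\frac1m\sum_i\psi(\hat\lambda_1,p_{i1})r(U_i)+O_p(m^{-1/2}),\\
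\frac12&=\frac1m\sum_i\psi(\hat\lambda_1,p_{i1})+O_p(m^{-1/2}),
\end{align*}
where $p_{i1}=0$ for an empty arm. As functions of the multiplier, both
averages and their derivatives have bounded independent summands. They are
therefore within $O_p(m^{-1/2})$ of their means, uniformly on compact
intervals. Hence
\[
\est-\tau=G_k(\hat\lambda_1)+O_p(k^{-3/2}),\qquad
G_k(t)=\cov\{\psi(t,p_{11}),r(U_1)\}.
\]

If $h$ is logistic, then $x(u)$ is strictly decreasing and $r(u)$ is strictly
increasing. So $\est-\tau$ tends in probability to
$\cov[\psi\{\lambda_1^*,x(U_1)\},r(U_1)]<0$, and the estimator is
inconsistent.

If instead $h(w)=e^{w-4}$, then $x(u)$ is the constant $x=e/(1+e)$,
$\lambda_1^*=-1$, and $\hat\tau(\lambda^*)\to\tau$. Thus all of
Condition~\ref{c:old} holds with $\B=\{\lambda^*\}$. A second-order expansion
in the binomial proportion $p_{11}$ gives, uniformly in $U_1$ and in bounded
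$t$,
\[
E\{\psi(t,p_{11})\mid U_1\}=\psi(t,x)
+\frac{\partial_x^2\psi(t,x)\,x(1-x)}{2k\,\pr(A_{11}=1\mid U_1)}+o(1/k).
\]
Here $\partial_x^2\psi(-1,x)>0$, and $\pr(A_{11}=1\mid U_1)$ is proportional
to $e^{U_1}$. Since $\cov(e^{-U_1},e^{U_1})<0$, the quantity $k(\est-\tau)$
tends in probability to a negative constant. No scaling of $\est-\tau$ can
then have a standard normal limit.

\paragraph{Part (b).}
Under (C), take one cluster of size $k$ and $k^2$ clusters of size $3$. Let
$X_{ij}\sim\text{Uniform}(-1,1)$, let $\eps_{ij}=\pm1$ with equal
probabilities, and use the working propensity score $\exp(-1/|X_{ij}|)$. The
large cluster contributes $O(1/k)$ to $\hat\tau$, $\hat Q$ and their
derivatives. The small clusters are identically distributed, with bounded
contributions that are uniformly Lipschitz in $\lambda$. So
Condition~\ref{c:old} holds on $[-1,1]^2$, with $\lambda^*=0$ by symmetry, and
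Condition~\ref{c:new}(a),(c) holds too.

By Steps~1, 2 and~4, the small clusters contribute an asymptotically normal
term to $n\est/k$. In the large cluster, the gap between the two largest
values of $1/|X_{ij}|$ among treated units tends to infinity in probability.
One treated unit therefore receives a fraction $1-o_p(1)$ of the weight of
its arm, while the control weights are uniformly $O_p(1)$. That cluster
contributes the error of this one unit, plus $o_p(1)$. Hence $n\est/k$
converges to the sum of a normal variable and an independent random sign. This
limit is not normal, since its characteristic function has zeros.

\paragraph{Part (c).}
With $\eps_{ij}=0$ in Section~\ref{sec:counter}, all other conditions hold,
and $\est=\tau$ with probability tending to one.

\end{document}
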